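\documentclass[letterpaper, 11pt]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\iprod}[2]{\left\langle #1, #2\right\rangle}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Err}{\mathsf{Err}}

\begin{document}

\title{Outgoing Degrees Can Be Hidden: The Optimal Rate of Scalar Average Consensus and Optimization over Large Unreliable Networks of Constant Diameter}
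\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study average consensus and consensus-based optimization over directed networks in which agents broadcast $b$-bit packets and every link works at least once in $B$ iterations. Each agent knows its outgoing degree, but not its outgoing neighbors or the topology. Existing lower bounds either restrict the form of the updates or withhold the outgoing degree, on which Push-Sum relies. We do neither.

First, we prove that outgoing degrees can be hidden. Every network can be augmented so that the first $T$ iterations of any algorithm on the augmented network can be simulated, with small total variation error, by agents of the original network that do not know their outgoing degrees. The diameter grows by at most $6$, and the new size is polynomial in $T$, $b$ and the original size.

Then we determine the minimax error after $T\ge 2BD$ iterations on networks of diameter at most $D$, for every fixed $D\ge 8$ and every size $n\ge Cb^5(T/B)^{32}$. It is $\Theta(\sqrt{B/(bT)})$, both for averaging bounded scalars and for minimizing an average of Lipschitz convex functions on an interval. The lower bounds cover nonlinear and randomized algorithms with identifiers from $\{1,\dots,2n\}$ and with unlimited memory and computation. The rate is attained by random polling.
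\end{abstract}

\section{Introduction}
\label{sec:intro}
In average consensus, each of $n$ networked agents has a private number $y_i$, and all of them want to learn the mean. In consensus-based optimization, each agent has a private cost function $h_i$, and they want to minimize $\frac1n\sum_i h_i$. When links are directed, an agent may never hear from those who hear it. The basic difficulty in both tasks is then to count every input exactly once.

The standard solution is Push-Sum \cite{kempe}, in which an agent divides its value by its outgoing degree before broadcasting it. Nedi\'c and Olshevsky \cite{nedic} used it for optimization over time-varying graphs, where each agent needs its current outgoing degree. With running sums \cite{hadjicostis}, the degree in the underlying fixed graph is enough, even when packets are dropped without notice. For links that work once in every $B$ iterations, Su \cite{su} proved a geometric rate for consensus and an $O(1/\sqrt t)$ rate for distributed dual averaging \cite{duchi}. The constants are exponential in $nB$, and Su suggested that the structure of the graph might be used to improve them. Later work treats asynchrony \cite{spiridonoff} and the asymptotic rate under random losses \cite{gerencser}. These results concern particular algorithms. They do not say what rate is achievable in the model, even when the diameter is a constant.

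The known lower bounds do not settle this question. Liang et al.\ \cite{liang} consider algorithms that take linear combinations and communicate through a given mixing matrix. Kuhn and Oshman \cite{kuhn} allow arbitrary algorithms with $b$-bit packets. They show that counting to relative accuracy $\epsilon$ takes $\Omega(\min\{n,\epsilon^{-2}\}/b)$ iterations at diameter two, but their agents do not know their outgoing degrees. This knowledge is usually decisive. Deterministic anonymous agents cannot average without it \cite{hendrickx}. With it, a leader and unrestricted packets, they can compute every computable function of the multiset of inputs in $2n-1$ iterations \cite{diluna}.

In this work, we show that in large networks the outgoing degree can be made useless, whatever the task. We attach to each agent a private random subnetwork of constant diameter. Within $T$ iterations, the agent cannot count how many of its links lead into this subnetwork. Hence its outgoing degree says almost nothing about its other links. The result (Theorem~\ref{thm:hide}) is a general reduction to algorithms that ignore outgoing degrees, and it preserves the packet size and the number of iterations.

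The reduction yields the optimal rate. For every fixed diameter bound $D\ge8$, for $T\ge 2BD$ and for $n\ge Cb^5(T/B)^{32}$, the minimax error is $\Theta(\sqrt{B/(bT)})$. This holds for consensus on bounded scalars (Theorem~\ref{thm:avg}) and for Lipschitz convex optimization on an interval (Theorem~\ref{thm:opt}). In this regime, the order $1/\sqrt T$ cannot be improved even for linear costs and unlimited local computation, and packet loss costs exactly a factor of order $\sqrt B$. No geometric rate for consensus holds uniformly in $n$. The upper bounds are elementary, and comparable accuracy was already known from randomized sketches \cite{mosk,charron}. The contribution is that nothing does better. Some lower bound on $n$ is necessary, since a small network can flood all its inputs. We have not tried to optimize the exponent $32$.

The main step is a three-party communication bound for correlated inputs. Its ingredients have precedents. Long paths with shortcuts to a bottleneck go back to \cite{peleg}, and chains of indistinguishable configurations were used for fault-tolerant sums in \cite{chen}. Bounding correlations by a fourth moment is classical \cite{babai}. Tensorizing a matrix-valued norm inequality is the mechanism of \cite{devetak}, and extracting approximate unitary solutions from near-optimal strategies follows \cite{slofstra}. Exponential decay for repeated three-player XOR games is studied in \cite{bhangale,entangled}. We need a rate that is polynomial in the size of one specific game, and we prove it directly.

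\section{Network Model and Notation}
\label{sec:model}
The system is synchronous. The network is a strongly connected directed graph $G(\calV,\calE)$ with $n$ agents and diameter at most $D$. In each iteration, each agent broadcasts one string of $b\ge1$ bits on all of its outgoing links. A \emph{loss pattern} specifies the operational links of each iteration, and it is fixed in advance. Every link is operational at least once in any $B$ consecutive iterations. There are no acknowledgements.

Each agent has a distinct identifier in $\{1,\dots,2n\}$. It knows its identifier, its input, its outgoing degree $d_i^o$ in $G$, the identifiers of its incoming neighbors, and the sender of each packet it receives. All agents know $n,D,B,b$ and the horizon $T$, and they share an unlimited random string. An \emph{algorithm} is any rule that maps these data and the packets received so far to the next packet and, after iteration $T$, to an output $x_i[T]$. We extend the rule arbitrarily to data that cannot occur. An algorithm is \emph{degree-oblivious} if it ignores $d_i^o$.

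We write $c$ and $C$ for positive absolute constants that may change from line to line, and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For matrices, $\norm{\cdot}$ is the Frobenius norm, and $\norm{M}_4=\norm{M^*M}^{1/2}$ is the Schatten $4$-norm.

\section{Average Consensus}
\label{sec:avg}
Let $y_i\in[-1,1]$ and $\bar y=\frac1n\sum_i y_i$. The minimax error is
\[
\Err_{\rm avg}=\inf_{\text{algorithms}}\ \sup\ \max_{i\in\calV}\ \E\,\big|x_i[T]-\bar y\big|,
\]
where the supremum is over all networks, identifiers, loss patterns and inputs allowed by the parameters.

\subsection{Random Polling}
If every agent repeatedly broadcasts the bitwise OR of the strings it has seen, then all agents learn $b$ global ORs in $BD$ iterations. So $T$ iterations suffice for $2J$ ORs, where $J=\lfloor \frac b2\lfloor \frac{T}{BD}\rfloor\rfloor$. If $T\ge2BD$, then $J\ge bT/(6BD)$.

\begin{algorithm}
\caption{Random Polling}
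\label{alg:poll}
Draw shared independent uniform identifiers $I_1,\dots,I_J\in\{1,\dots,2n\}$\;
For each $j$, if an agent $i$ has identifier $I_j$, it draws $\zeta_j\in\{-1,1\}$ with mean $y_i$. If there is no such agent, $\zeta_j=0$\;
Disseminate the bits $\one\{\zeta_j=1\}$ and $\one\{\zeta_j=-1\}$ as ORs\;
Output $\frac2J\sum_{j}\zeta_j$\;
\end{algorithm}

The $\zeta_j$ in Algorithm~\ref{alg:poll} are independent, with mean $\bar y/2$ and second moment $1/2$. Therefore
\begin{equation}
\label{eq:upper}
\Err_{\rm avg}\le\sqrt{2/J}\le\sqrt{12BD/(bT)}.
\end{equation}

\subsection{Degree-Oblivious Algorithms}
We recall why polling is optimal when outgoing degrees are unknown. The following is a variant of the construction in \cite{kuhn}, arranged so that the number of agents is fixed.

Given $a,a'\in\{-1,1\}^K$, define a network $G_{a,a'}$. It has two agents $A$ and $A'$ with input $0$, each with a link to every other agent. For $j\le K$ and $\sigma,\sigma'\in\{-1,1\}$, an agent with identifier $(j,\sigma,\sigma')$ is present iff $\sigma=a_j$ or $\sigma'=a'_j$. Its input is $-\sigma\sigma'$. It has a link to $A$ iff $\sigma=a_j$, and a link to $A'$ iff $\sigma'=a_j'$. The network has $3K+2$ agents, $10K+2$ links and diameter $2$. For each $j$, the four possible inputs sum to zero and the absent one is $-a_ja_j'$. So the sum of all inputs is $\iprod{a}{a'}$.

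\begin{lemma}
\label{lem:ko}
There is $c_0>0$ with the following property. Suppose that, after $L$ failure-free iterations of a degree-oblivious algorithm, agent $A$ knows the sign of $\iprod a{a'}$ with probability at least $2/3$ whenever $|\iprod a{a'}|\ge\sqrt K$. Then $2bL+1\ge c_0K$.
\end{lemma}
\begin{proof}
A player who knows $a$ simulates $A$ and the agents $(j,a_j,\cdot)$. A player who knows $a'$ simulates $A'$ and the agents $(j,\cdot,a_j')$. They need to exchange only the packets of $A$ and $A'$, and one bit for the answer. Chakrabarti and Regev \cite{chakrabarti} proved that every public-coin protocol that distinguishes $\iprod a{a'}\ge\sqrt K$ from $\iprod a{a'}\le-\sqrt K$ with error at most $1/3$ uses $\Omega(K)$ bits. \qed
\end{proof}

With outgoing degrees this instance is easy: each agent $(j,\sigma,\sigma')$ sends $y_i/d_i^o$, and $A$ and $A'$ add up what they receive. We now modify the network to prevent this and every other use of the degrees.

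\subsection{Augmented Graph}
\label{sec:aug}
We build the augmentation for a horizon $T$ that exceeds a large absolute constant. For a smaller horizon, use that constant instead. By the prime number theorem, $[T^3,2T^3)$ contains at least $T^2$ primes. Split this interval into $T$ intervals of length $T^2$. One of them contains $T$ primes, so we can fix an integer $q$ and a set $\calP$ of primes with
\begin{equation}
\label{eq:primes}
T^3\le q\le2T^3,\qquad |\calP|=T,\qquad (1-1/T)\,q\le p<q\quad\text{for all }p\in\calP.
\end{equation}

\paragraph{Pipes.}
Consider an agent, called the \emph{host}, and three further agents $H_0,H_1,H_2$, called \emph{collectors}. A \emph{history} is a sequence $\bp=(p_1,\dots,p_\ell)\in\calP^\ell$ with $0\le\ell\le T$. Given $v\in\{0,1\}$, a history $\bp$, and integers $k_1,k_2\ge0$ with $k_1+k_2\le q$, the \emph{pipe} $g(v,\bp;k_1,k_2)$ is built as follows.
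\begin{enumerate}
\item There are agents $u_0,\dots,u_\ell$. Each has $q$ outgoing neighbors of its own, called its \emph{relays}, and each relay has one outgoing link.
\item For $l<\ell$, exactly $p_{l+1}$ relays of $u_l$ point to $u_{l+1}$, and the others point to $H_0$.
\item Of the relays of $u_\ell$, $k_1$ point to $H_1$, $k_2$ point to $H_2$, and the others point to $H_0$.
\item The host has a link to $u_0$ iff $v=1$.
\end{enumerate}
We also allow the empty pipe, which has no agents and $v=0$. Agent $u_l$ has label $l$. A relay of $u_l$ is labeled by $l$, by its destination, and by its rank among the relays of $u_l$ with that destination.

\paragraph{Chambers.}
A \emph{chamber} of size $S$ consists of a host, three collectors, $m$ pipes, one \emph{feeder}, and enough \emph{fillers} to bring the number of agents to $S$. The host has a link to the feeder. The feeder has a link to every other agent of the chamber except the host. Each collector and each filler has a single outgoing link, which goes to the host. The pipes are drawn independently from a distribution $\mu$ defined in Section~\ref{sec:matrix}. There are at most $\Lambda=m(T+1)(4q+1)$ possible labels of pipe agents, and we require $S\ge S_0=4\Lambda$.

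The \emph{augmented graph} $G^a$ is obtained by making every agent of $G$ the host of an independent chamber. The size of a chamber may depend on the identifier of its host. All agents of a chamber receive the input of the host. The identifier of an agent in $G^a$ is a fixed injective function of its host's identifier and its label in the chamber.

A host reaches every agent of its chamber in at most $2$ steps. Every agent of the chamber reaches the host in at most $4$ steps, because each $u_l$ has a relay that points to a collector. So the diameter grows by at most $6$. The outgoing degree of host $i$ in $G^a$ is
\[
d_i^o+1+N_i,\qquad N_i=\sum_{\text{pipes }g\text{ of chamber }i}v(g).
\]
We will show that $N_i$ masks $d_i^o$, although the host can communicate with its chamber in both directions.

\subsection{Matrix Representation}
\label{sec:matrix}
The \emph{view} of $H_j$ in a pipe is the labeled subgraph formed by $H_j$ and the pipe agents that can reach it inside the pipe, together with $v$ if $u_0$ is within distance $T$ of $H_j$. The view of $H_0$ in $g(v,\bp;k_1,k_2)$ depends only on $v$, $\bp$ and $k=k_1+k_2$. We denote it by $[v,\bp,k]$, and we denote the view of $H_0$ in the empty pipe by $\bot$. If $k=q$, then $H_0$ does not see $u_\ell$. Writing $\bp p$ for the history $\bp$ extended by $p$, we thus have
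\begin{equation}
\label{eq:ident}
[v,\bp p,q]=[v,\bp,p],\qquad [v,\emptyset,q]=\bot .
\end{equation}

A \emph{square} is an array $Q=(g_{rs})_{r,s\in\{0,1\}}$ of pipes in which the view of $H_1$ depends only on $r$ and the view of $H_2$ depends only on $s$. We associate $2q+1$ squares with each history $\bp$.
\begin{itemize}
\item[(S1)] For $v\in\{0,1\}$ and $1\le k\le q-1$: $g_{rs}=g(v,\bp;rk,s)$.
\item[(S2)] For $v\in\{0,1\}$: $g_{11}=g(v,\bp;0,0)$, and the other three pipes are empty.
\item[(S3)] If $|\bp|=T$: $g_{11}=g(1,\bp;q,0)$, and the other three pipes are $g(0,\bp;q,0)$. If $|\bp|<T$: all four pipes are empty.
\end{itemize}
In (S2), the side collectors $H_1$ and $H_2$ see nothing. In (S3) with $|\bp|=T$, agent $u_0$ is at distance $2T+2$ from $H_1$, so $v$ is not in the view of $H_1$. Hence all these arrays are squares. To sample from $\mu$, choose uniformly, in turn, $\ell\in\{0,\dots,T\}$, a history of length $\ell$, one of its squares $Q$, and $(r,s)$. The sample is $g_{rs}$.

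The idea is as follows. Suppose that each collector claims a real share of $v$ based on its view, and that the shares always sum to $v$. Then (S1) and (S2) force $H_0$ to claim exactly its Push-Sum share. This leaves $v\prod_l(p_l/q)$ unclaimed at depth $T$, which contradicts (S3). The next lemma is a robust, matrix-valued form of this argument. It also excludes shares that are only correct modulo one, which is the purpose of the primes.

Fix $\phi\in[-\frac12,\frac12]$. Assign to each view $\nu$ of $H_0$ a complex square matrix $M_\nu$, all of the same size. For a square $Q$, let $\nu_{rs}$ be the view of $H_0$ in $g_{rs}$, and put
\begin{equation}
\label{eq:Z}
M_{rs}=e\big(\phi\, v(g_{rs})\big)M_{\nu_{rs}},\qquad
Z_Q=\frac12\begin{pmatrix}M_{00}&M_{01}\\ M_{10}&M_{11}\end{pmatrix}.
\end{equation}

\begin{lemma}
\label{lem:matrix}
For every such family of matrices, of any size,
\[
\E_Q\norm{Z_Q}_4^4\le\big(1-c\,\phi^2T^{-22}\big)\,\E_{Q,r,s}\norm{M_{rs}}_4^4 .
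\]
\end{lemma}
The proof is in Appendix~\ref{app:matrix}. Since the size of the matrices is arbitrary, the lemma can be applied to the $m$ pipes one after another. This shows that the law of $N_i$ remains smooth given everything the host hears, and leads to our main theorem.

\begin{theorem}
\label{thm:hide}
Let $T,b\ge1$ and $\xi\in(0,1)$. One can choose $m$ so that $S_0\le CbT^{28}\xi^{-3}$ and the following holds. For every algorithm $\calA$ with $b$-bit packets and every choice of chamber sizes at least $S_0$, there is a randomized degree-oblivious algorithm $\calA'$ with $b$-bit packets such that, for every network $G(\calV,\calE)$, all inputs and every loss pattern on $G$, the following two laws are within total variation distance $\xi|\calE|$:
\begin{enumerate}
\item the joint law of the packets and outputs of the agents in $\calV$ during $T$ iterations of $\calA'$ on $G$;
\item the same law when $\calA$ runs on the random network $G^a$, with the new links reliable.
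\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:hide}. The theorem makes no assumption on the inputs or on the task. Combined with Lemma~\ref{lem:ko} and \eqref{eq:upper}, it gives the rate of consensus.

\begin{theorem}
\label{thm:avg}
If $D\ge8$, $T\ge2BD$ and $n\ge Cb^5(T/B)^{32}$, then
\[
c\sqrt{\frac{B}{bT}}\ \le\ \Err_{\rm avg}\ \le\ C\sqrt{\frac{BD}{bT}}.
\]
The lower bound holds even if the loss pattern is known in advance, and hence even if every agent knows its current outgoing degree.
\end{theorem}
The proof is in Appendix~\ref{app:rates}. The two bounds match for every fixed $D$. We do not determine the dependence on a growing $D$, and our proof does not cover agents that know the identifiers of their outgoing neighbors.

\section{Distributed Optimization}
\label{sec:opt}
Now let each agent hold a convex $1$-Lipschitz function $h_i:[-1,1]\to\mathbb R$, and let $h=\frac1n\sum_ih_i$. Agents know their own functions completely and output points of $[-1,1]$. Define $\Err_{\rm opt}$ in the same way as $\Err_{\rm avg}$, with the loss $h(x_i[T])-\min h$.

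Polling extends to this problem. Along with $I_j$, draw a shared uniform point $X_j\in(-1,1)$. The polled agent $i$ now draws $\zeta_j$ with mean $h_i'(X_j)$, the right derivative. All agents output the smallest minimizer on $[-1,1]$ of the step function
\begin{equation}
\label{eq:hhat}
\hat h(x)=\frac4J\sum_{j=1}^J\zeta_j\one\{X_j\le x\}.
\end{equation}

\begin{theorem}
\label{thm:opt}
If $D\ge8$, $T\ge2BD$ and $n\ge Cb^5(T/B)^{32}$, then
\[
c\sqrt{\frac{B}{bT}}\ \le\ \Err_{\rm opt}\ \le\ C\sqrt{\frac{BD}{bT}}.
\]
The lower bound holds already for linear costs and a known loss pattern.
\end{theorem}
The proof is in Appendix~\ref{app:rates}. The lower bound carries over to the unit ball of $\mathbb R^d$ for every $d$, by taking costs that depend on one coordinate.

Smoothness and strong convexity do not restore a geometric rate. For $h_i(x)=\frac12(x-y_i)^2$ we have $h(x)-\min h=\frac12(x-\bar y)^2$. Under the same conditions, Theorem~\ref{thm:avg} and Jensen's inequality show that the expected loss of every algorithm is at least $cB/(bT)$ on some such instance.

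\appendix

\section{Proof of Lemma \ref{lem:matrix}}
\label{app:matrix}
Let $\gap(Q)=\E_{r,s}\norm{M_{rs}}_4^4-\norm{Z_Q}_4^4$ and $\Theta=\E_Q\,\gap(Q)$. We must show that
\begin{equation}
\label{eq:goal}
\phi^2\,\E_{Q,r,s}\norm{M_{rs}}_4^4\le CT^{22}\,\Theta.
\end{equation}

\paragraph{Step 1: the gap is a sum of squares.}
We have $\norm{Z_Q}_4^4=\E_{r,r'}\norm{\E_sM_{rs}M_{r's}^*}^2$ and, for each $s$, $\E_{r,r'}\norm{M_{rs}M_{r's}^*}^2=\norm{\E_rM_{rs}^*M_{rs}}^2$. Two applications of the parallelogram law give
\begin{equation}
\label{eq:sos}
\gap(Q)=\frac1{16}\sum_{r,r'}\norm{M_{r0}M_{r'0}^*-M_{r1}M_{r'1}^*}^2+\frac18\sum_s\norm{M_{0s}^*M_{0s}-M_{1s}^*M_{1s}}^2 .
\end{equation}
So each norm on the right is at most $4\sqrt{\gap(Q)}$. Let $\varepsilon_\bp=4\sum_Q\sqrt{\gap(Q)}$, where the sum is over the squares of $\bp$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:eps}
\E_{\ell,\bp}\,\varepsilon_\bp^2\le16(2q+1)^2\,\Theta .
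\end{equation}

Write $M_\nu=V_\nu|M_\nu|$, with $V_\nu$ unitary and $|M_\nu|=(M_\nu^*M_\nu)^{1/2}$. Multiplying all matrices on the left by $V_\bot^*$ changes none of the norms above. So we may assume $V_\bot=I$. Put $\rho=M_\bot^2$, a positive semidefinite matrix.

Fix $\bp$ and write $\varepsilon=\varepsilon_\bp$. By \eqref{eq:sos}, $M^*M$ changes by at most $4\sqrt{\gap(Q)}$ along a column of $Q$. The same holds for $MM^*$ along a row, by the terms with $r=r'$. For fixed $v$, abbreviate $[v,\bp,k]$ to $[k]$. The square (S2) joins $\bot$ to $[0]$ in both a row and a column. The columns of (S1) join $[0]$ to $[k]$ and $[1]$ to $[k+1]$. Its rows join $[0]$ to $[1]$ and $[k]$ to $[k+1]$. Thus each view $\nu$ in a square of $\bp$ is joined to $\bot$ by a chain of columns, and by a chain of rows, each using any square at most twice. Hence
\begin{equation}
\label{eq:moduli}
\norm{M_\nu^*M_\nu-\rho}\le2\varepsilon,\qquad\norm{M_\nu M_\nu^*-\rho}\le2\varepsilon,\qquad\norm{V_\nu\rho-\rho V_\nu}\le4\varepsilon.
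\end{equation}
The last bound follows from the first two, since $V_\nu M_\nu^*M_\nu=M_\nu M_\nu^*V_\nu$.

\paragraph{Step 2: approximate relations between unitaries.}
For unitaries $U,V$, define $\sd(U,V)=\norm{U\rho-\rho V}$. Note that $\sd(U,U)$ need not vanish. The identity $UU'\rho-\rho VV'=U(U'\rho-\rho V')+(U\rho-\rho V)V'$ gives
\begin{equation}
\label{eq:subadd}
\sd(UU',VV')\le\sd(U,V)+\sd(U',V').
\end{equation}
Moreover, $\sd$ is symmetric and satisfies the triangle inequality. To see this, let $\tilde U=\rho^{1/2}U\rho^{1/2}$ and $t_U=\sd(U,U)/\sqrt2$. Expanding the squares gives $\sd(U,V)^2=\|\tilde U-\tilde V\|^2+t_U^2+t_V^2$. So the three values of $\sd$ among $U,V,W$ are the Euclidean distances among the points $(\tilde U,t_U,0,0)$, $(\tilde V,0,t_V,0)$ and $(\tilde W,0,0,t_W)$.

For positive semidefinite $P,P'$ we have $\norm{P(P-P')}\le\norm{P^2-P'^2}$. Indeed, use an eigenbasis of $P$ on the left and one of $P'$ on the right, and note that $|a(a-a')|\le|a^2-a'^2|$ for $a,a'\ge0$. With \eqref{eq:moduli}, this gives, for views $\nu,\nu'$ in the squares of $\bp$,
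\[
\norm{M_\nu M_{\nu'}^*-V_\nu\rho V_{\nu'}^*}=\big\||M_\nu||M_{\nu'}|-\rho\big\|\le4\varepsilon+2\varepsilon=6\varepsilon .
\]
For a square of $\bp$, put $V_{rs}=e(\phi v(g_{rs}))V_{\nu_{rs}}$. The term $(r,r')=(1,0)$ of \eqref{eq:sos} now gives $\norm{V_{10}\rho V_{00}^*-V_{11}\rho V_{01}^*}\le13\varepsilon$. Multiply on the right by $V_{01}$, and commute $\rho$ with $V_{10}$ using \eqref{eq:moduli}. We obtain
\begin{equation}
\label{eq:relation}
\sd\big(V_{11},\,V_{10}V_{00}^*V_{01}\big)\le17\varepsilon .
\end{equation}

Fix $v$, and set $W_k=e(\phi v)V_{[v,\bp,k]}$ and $U=U_{v,\bp}=W_0^*W_1$. By \eqref{eq:moduli}, $\sd(U,U)\le8\varepsilon$. For (S2), relation \eqref{eq:relation} reads $\sd(W_0,I)\le17\varepsilon$. For (S1), it reads $\sd(W_{k+1},W_kU)\le17\varepsilon$, where $1\le k<q$. This also holds for $k=0$, by \eqref{eq:moduli}. Hence \eqref{eq:subadd} yields $\sd(W_{k+1},U^{k+1})\le\sd(W_k,U^k)+25\varepsilon$, and so $\sd(W_k,U^k)\le42q\varepsilon$ for $0\le k\le q$.

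Define $R_{v,\bp}=e(\phi v)V_{[v,\bp,q]}$. The last bound, the identities \eqref{eq:ident}, and \eqref{eq:relation} for (S3) give
\begin{align}
\sd\big(R_{v,\bp},U_{v,\bp}^q\big)\le42q\,\varepsilon_\bp,\qquad
\sd\big(R_{v,\bp p},U_{v,\bp}^p\big)&\le42q\,\varepsilon_\bp &&(|\bp|<T,\ p\in\calP),\label{eq:roots}\\
R_{v,\emptyset}=e(\phi v)I,\qquad \sd\big(R_{0,\bp},R_{1,\bp}\big)&\le17\varepsilon_\bp &&(|\bp|=T).\label{eq:ends}
\end{align}
Thus $R_{0,\bp}$ and $R_{1,\bp}$ start apart and end close together. In between, each step approximately takes a $q$th root and raises it to a random prime power. We next show that such a step barely contracts a suitable distance.

\paragraph{Step 3: a potential function.}
Let $\lambda=1-\frac1{qT}$ and $w_j=(1-\lambda)\lambda^{j-1}$, and define
\[
\sD(U,V)^2=\sum_{j\ge1}w_j\,\sd(U^j,V^j)^2 .
\]
By Minkowski's inequality, $\sD$ satisfies the triangle inequality. Since $\sum_jw_jj^2\le2(qT)^2$, \eqref{eq:subadd} gives $\sD\le2qT\,\sd$.

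Let $U$ and $V$ have orthonormal eigenvectors $z_i$ and $z'_{i'}$, with eigenvalues $e(\alpha_i)$ and $e(\alpha'_{i'})$. Then, for every integer $k\ge1$,
\begin{equation}
\label{eq:spectral}
\sD(U^k,V^k)^2=\sum_{i,i'}\big|\iprod{z_i}{\rho z'_{i'}}\big|^2f\big(k(\alpha_i-\alpha'_{i'})\big),
\end{equation}
where, by summing a geometric series,
\[
f(\theta)=\sum_{j\ge1}w_j|1-e(j\theta)|^2=\frac{1+\lambda}{\lambda}\cdot\frac{\sin^2\pi\theta}{\kappa^2+\sin^2\pi\theta},\qquad
\kappa^2=\frac{(1-\lambda)^2}{4\lambda}\le\frac1{(qT)^2}.
\]
We claim that
\begin{equation}
\label{eq:scalar}
\E_{p\in\calP}\,f(p\theta)\ge(1-1/T)^2f(q\theta)\qquad\text{for all real }\theta .
\end{equation}
By periodicity, assume $|\theta|\le\frac12$. If $|\theta|\le\frac1{2q}$, concavity of the sine gives $|\sin\pi p\theta|\ge\frac pq|\sin\pi q\theta|$. Hence $f(p\theta)\ge(p/q)^2f(q\theta)$, and \eqref{eq:primes} applies.

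Now let $|\theta|>\frac1{2q}$. Suppose that distinct $p,p'\in\calP$ and integers $a,a'$ satisfy $|p\theta-a|<\frac1{2q}$ and $|p'\theta-a'|<\frac1{2q}$. Then $|ap'-a'p|<1$, so $ap'=a'p$ and $p$ divides $a$. This puts $\theta$ within $\frac1{2pq}$ of an integer, a contradiction. So at least $T-1$ primes of $\calP$ satisfy $\sin^2\pi p\theta\ge q^{-2}$. For these,
\[
f(p\theta)\ge\frac{1+\lambda}\lambda\cdot\frac1{1+\kappa^2q^2}\ge(1-1/T)f(q\theta).
\]
This proves \eqref{eq:scalar}. By \eqref{eq:spectral}, it follows that for all unitaries $U,V$,
\begin{equation}
\label{eq:nocontract}
\big(\E_p\,\sD(U^p,V^p)^2\big)^{1/2}\ge(1-1/T)\,\sD(U^q,V^q).
\end{equation}

\paragraph{Step 4: conclusion.}
For a uniform history of length $\ell$, let $\Phi_\ell=(\E\,\sD(R_{0,\bp},R_{1,\bp})^2)^{1/2}$ and $\eta_\ell=(\E\,\varepsilon_\bp^2)^{1/2}$. Apply \eqref{eq:nocontract} to $U_{0,\bp}$ and $U_{1,\bp}$, and use \eqref{eq:roots} four times, each at a cost of $2qT\cdot42q\,\varepsilon_\bp$. Minkowski's inequality gives
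\[
\Phi_{\ell+1}\ge(1-1/T)\,\Phi_\ell-336\,q^2T\,\eta_\ell\qquad(0\le\ell<T).
\]
By \eqref{eq:ends}, $\Phi_T\le34qT\eta_T$ and $\Phi_0^2=f(\phi)\norm\rho^2\ge\sin^2(\pi\phi)\norm\rho^2\ge4\phi^2\norm\rho^2$. Since $(1-1/T)^T\ge\frac14$, we get from \eqref{eq:eps} and \eqref{eq:primes}
\[
\tfrac12|\phi|\norm\rho\le336\,q^2T\sum_{\ell=0}^T\eta_\ell\le Cq^3T^2\sqrt\Theta\le CT^{11}\sqrt\Theta .
\]
Finally, \eqref{eq:moduli} gives $\E\norm{M_{rs}}_4^4\le2\norm\rho^2+8\,\E\,\varepsilon_\bp^2$. Together with \eqref{eq:eps}, these two bounds prove \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:hide}}
\label{app:hide}
Consider the $m$ pipes of one chamber, and let $N$ be the sum of their bits $v$. A \emph{box} is an event of the form ``for each $j\in\{0,1,2\}$, the $m$-tuple of views of $H_j$ lies in $\calB_j$'', where $\calB_0,\calB_1,\calB_2$ are arbitrary sets.

\begin{lemma}
\label{lem:fourier}
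For every box $R$ and every $|\phi|\le\frac12$, we have $|\E[\one_R\,e(\phi N)]|\le\exp(-cm\phi^2T^{-22})$.
\end{lemma}
\begin{proof}
Sample the pipes by choosing squares $Q_1,\dots,Q_m$ and indices $\mathbf r,\mathbf s\in\{0,1\}^m$. Let $F$ be a function of the $m$ views of $H_0$, with $|F|\le1$. Given the squares, let $Z(F)$ be the $2^m\times2^m$ matrix whose $(\mathbf r,\mathbf s)$ entry is $2^{-m}e(\phi N)F$, evaluated on the corresponding pipes.

We claim that $\E\norm{Z(F)}_4^4\le(1-c\phi^2T^{-22})^m$. This is trivial for $m=0$. For the induction step, fix $Q_1,\dots,Q_{m-1}$, and let $M_\nu=Z(F(\cdot,\nu))$ be the matrix for $m-1$ pipes obtained by fixing the last view to be $\nu$. Up to the order of rows and columns, $Z(F)$ is the matrix $Z_{Q_m}$ of \eqref{eq:Z}. Apply Lemma~\ref{lem:matrix}, average over $Q_1,\dots,Q_{m-1}$, and use the induction hypothesis for each $\nu$.

Take $F=\one_{\calB_0}$. Given the squares, the indicator of $\calB_1$ is a function of $\mathbf r$, and the indicator of $\calB_2$ is a function of $\mathbf s$. After scaling by $2^{-m/2}$, they are real vectors $z_1,z_2$ of norm at most one, and
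\[
\big|\E[\one_R\,e(\phi N)\mid Q_1,\dots,Q_m]\big|=|z_1^\top Z(F)z_2|\le\norm{Z(F)}_4 .
\]
Jensen's inequality completes the proof. \qed
\end{proof}

The host's behavior depends on its outgoing degree, and therefore on $N$. For this reason, the partition in the next lemma may vary with $k$.

\begin{lemma}
\label{lem:smooth}
For each integer $k$, let $\calR_k$ be a partition of the sample space into at most $\Gamma$ boxes. For $0<\omega\le\frac14$,
\[
\sum_k\sum_{R\in\calR_k}\big|\Prob(R,\,N=k-1)-\Prob(R,\,N=k)\big|\le C\omega+2(m+2)\Gamma\exp(-cm\omega^2T^{-22}).
\]
\end{lemma}
\begin{proof}
Only $0\le k\le m+1$ contribute. By Fourier inversion, the difference inside the absolute value equals
\[
\int_{-1/2}^{1/2}\E[\one_R\,e(\phi N)]\,(e(\phi)-1)\,e(-k\phi)\,d\phi .
\]
Let $\psi(\phi)$ be $e(\phi)-1$ times the trapezoid function that equals $1$ on $[-\omega,\omega]$ and vanishes outside $[-2\omega,2\omega]$. By Lemma~\ref{lem:fourier}, replacing $e(\phi)-1$ by $\psi(\phi)$ changes the integral by at most $2\exp(-cm\omega^2T^{-22})$.

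The new integral is $\E[\one_R\,\hat\psi(k-N)]$, where $\hat\psi(j)=\int\psi(\phi)e(-j\phi)\,d\phi$. Since each $\calR_k$ is a partition,
\[
\sum_k\sum_{R\in\calR_k}\big|\E[\one_R\,\hat\psi(k-N)]\big|\le\E\sum_k|\hat\psi(k-N)|=\sum_j|\hat\psi(j)|.
\]
We have $|\psi|\le4\pi\omega$ and $|\psi'|\le6\pi$, on a support of length $4\omega$. So $|\hat\psi(j)|\le C\omega^2$, and the terms with $|j|\le1/\omega$ sum to at most $C\omega$. By Cauchy--Schwarz and Parseval's identity, the other terms sum to at most $C\sqrt\omega\,\norm{\psi'}_{L^2}\le C\omega$. \qed
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:hide}]
For a vector $\mathbf o=(o_i)_{i\in\calV}$ of nonnegative integers, consider the execution of $\calA$ on $G^a$ in which each host $i$ is told that its outgoing degree is $o_i+1+N_i$. The choice $o_i=d_i^o$ gives the true execution. The choice $\mathbf o=0$ gives a degree-oblivious algorithm $\calA'$ on $G$: each agent samples its own chamber and simulates it internally. Since $\sum_id_i^o=|\calE|$, it suffices to show that increasing one $o_i$ by $1$ changes the law in question by at most $\xi$.

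Fix $i$, the random string of $\calA$, and all chambers other than that of $i$. For each integer $k\ge0$, consider the experiment in which host $i$ is told $o_i+1+k$, whatever its pipes are. We define a record of this experiment, and show that each possible record corresponds to a box.

The host sees the number of fillers, which reveals the total size of the pipes. We account for this first. For a pipe $g$, let $\tau_j(g)$ be the sum, over the agents $u$ of $g$, of the probability that a random walk from $u$ along uniformly chosen outgoing links leaves the pipe at $H_j$. This number is determined by the view of $H_j$, and it is a multiple of $q^{-T-1}$. Also, $\tau_0(g)+\tau_1(g)+\tau_2(g)$ is the number of agents in $g$. The total of $\tau_j$ over the $m$ pipes takes at most $mq^{T+3}$ values.

The \emph{record} consists of these three totals and the packets of the three collectors in iterations $1,\dots,T$. The number of records is at most $\Gamma=(mq^{T+3})^3\,2^{3bT}$. The pipes influence the rest of the network only through the collectors and the number of fillers. Hence $k$ and the record determine the packets and outputs of all agents outside these pipes and collectors. In particular, the packets of the host and the feeder in iteration $t$ are determined by $k$, the totals, and the recorded packets of earlier iterations.

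Conversely, the packet of $H_j$ in iteration $t\le T$ is determined by its $m$ views and the earlier packets of the host and the feeder. Indeed, the views contain all pipe agents that can influence $H_j$ directly through the pipes. The labels of these agents determine their outgoing degrees, and their inputs are fixed. The only other datum is the bit $v$, known initially to $u_0$, and it cannot affect $H_j$ in time if $u_0$ is at distance more than $T$.

Given $k$ and a record that occurs, let $\calB_j$ be the set of tuples of views for which $H_j$ has the recorded total and sends the recorded packets, when the host and the feeder send the packets determined by the record. By induction on the iteration, the experiment produces this record iff the views of $H_j$ lie in $\calB_j$ for all three $j$. So the records partition the sample space into a family $\calR_k$ of at most $\Gamma$ boxes.

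The execution with offset $o_i$ is the experiment with $k=N$. The execution with offset $o_i+1$ is the experiment with $k=N+1$. In both, the packets and outputs of all hosts are the same function of $k$ and the record. Their total variation distance is therefore at most half the sum in Lemma~\ref{lem:smooth}.

Take $\omega=c\xi$, so that the first term of that lemma is at most $\xi$, and take $m=\lceil C'bT^{24}\xi^{-3}\rceil$. The exponent $cm\omega^2T^{-22}$ is then at least $cC'bT^2/\xi$, whereas
\[
\log\big(2(m+2)\Gamma/\xi\big)\le C\big(\log C'+bT+T\log T+\log(1/\xi)\big).
\]
For a large absolute constant $C'$, the second term is also at most $\xi$. Averaging over the data that we fixed proves the claim. Finally, $S_0=4m(T+1)(4q+1)\le CbT^{28}\xi^{-3}$. \qed
\end{proof}

\section{Proofs of Theorems \ref{thm:avg} and \ref{thm:opt}}
\label{app:rates}
\paragraph{Upper bounds.}
For consensus, this is \eqref{eq:upper}. For optimization, \eqref{eq:hhat} gives $\E\,\hat h(x)=h(x)-h(-1)$. Let $X_j^{\pm}$ equal $X_j$ if $\zeta_j=\pm1$, and $2$ otherwise. On $[-1,1]$, the function $\hat h/4$ is the difference of the empirical distribution functions of $(X_j^+)$ and $(X_j^-)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, each of them has uniform deviation from its mean greater than $t$ with probability at most $2\exp(-2Jt^2)$. Hence $\E\sup_x|\hat h(x)-\E\,\hat h(x)|\le8\sqrt{\pi/(2J)}$. The loss of a minimizer of $\hat h$ is at most twice this supremum, and $J\ge bT/(6BD)$.

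\paragraph{Lower bounds.}
Let all links be operational exactly in the iterations divisible by $B$. Under this known pattern, an algorithm with $T$ iterations is a failure-free algorithm with $L=\lfloor T/B\rfloor$ iterations. Choose an integer $K\le CbL$ with $c_0K>2bL+1$. Apply Theorem~\ref{thm:hide} with horizon $L$ and $\xi=1/(12(10K+2))$. Then
\[
n_0S_0\le Cb^5L^{32},\qquad\text{where } n_0=3K+2.
\]
So the assumption on $n$ ensures that $S=\lfloor n/n_0\rfloor\ge S_0$.

Augment $G_{a,a'}$ with chambers of size $S$, except that the chamber of $A$ has size $S+n-n_0S$. The resulting network has exactly $n$ agents and diameter at most $8$. We check that its identifiers fit in $\{1,\dots,2n\}$. A chamber of size $S'$ has at most $S'+\Lambda\le\frac54S'$ possible labels. Counting the $K$ absent hosts as well, the number of possible pairs of a host and a label is at most $\frac54(n+KS)\le2n$. We number these pairs independently of $a$ and $a'$.

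Since $A$ has input $0$, the average of the augmented network is $\bar y=S\iprod a{a'}/n$. If $|\iprod a{a'}|\ge\sqrt K$, then
\[
|\bar y|\ge\frac{\sqrt K}{2n_0}\ge\gamma:=\frac1{10\sqrt K}.
\]

Suppose that a consensus algorithm has expected error at most $\gamma/4$ on every instance. Whenever $|\bar y|\ge\gamma$, Markov's inequality shows that the output of $A$ has the sign of $\iprod a{a'}$ with probability at least $3/4$. Theorem~\ref{thm:hide} gives a degree-oblivious algorithm on $G_{a,a'}$ that finds this sign in $L$ iterations with probability at least $\frac34-\frac1{12}=\frac23$. This contradicts Lemma~\ref{lem:ko}. Hence $\Err_{\rm avg}\ge\gamma/4\ge c\sqrt{B/(bT)}$.

For optimization, use the same networks with $h_i(x)=y_ix$. Then $h(x)-\min h=\bar yx+|\bar y|$, which is at least $\gamma$ unless $-x$ has the sign of $\bar y$. The same argument gives $\Err_{\rm opt}\ge\gamma/4$. \qed

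\end{document}
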